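\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}_\epsilon}
\newcommand{\mis}{\mathrm{Mis}_\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Loss Based Learning Rates Are Polynomially Faster\\ than Every Gradient-Only Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam-type methods adapt to observed gradients, whereas DecGD and Polyak-type methods also read the sampled loss. We ask whether the loss provides adaptivity that no use of gradients can reproduce, and prove that it does. Consider Lipschitz losses that vanish at a common point, define the test error as the probability that the loss exceeds $\eps$, and put $N=\eps^2T$, where $T$ is the number of samples. A learning rate equal to the sampled loss attains the optimal error $\Theta(1/N)$. For arbitrary randomized methods that observe one exact gradient per sample, we show that the dimension-free minimax error is $\tilde\Theta(N^{-3/4})$ in noiseless linear regression with the absolute loss. For star-convex losses it is $\Theta(N^{-1/2})$, for all $T$ up to $\exp(c/\eps^2)$, so no gradient-only method improves on plain SGD by more than a constant. The same quadratic gap holds in online convex optimization. Under a growth condition with parameter $\kappa$, the separation extends to the expected loss: $O(\kappa\log\kappa)$ samples suffice with loss values, whereas gradients alone require $\Omega(\kappa^{4/3})$ samples for convex losses and $\tilde\Theta(\kappa^2)$ for star-convex losses.
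\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\min_{x\in\X}F(x):=\E_{S\sim P}f(x;S),
\end{equation}
where $\X\subset\R^d$ is convex and the losses are nonnegative. At step $t$, a method chooses $x_t\in\X$ and a fresh sample $s_t\sim P$ is drawn. After $T$ steps the method returns $\hat x\in\X$. We call it \emph{gradient-only} if it observes just $\nabla f(x_t;s_t)$ at each step, and \emph{loss based} if it also observes $f(x_t;s_t)$. Randomization, memory and computation are unrestricted. Projected versions of SGD, AdaGrad \cite{adagrad} and Adam \cite{adam} are gradient-only, whatever their momentum, batch size, preconditioner or schedule.

Shao and Lin \cite{decgd} proposed DecGD on the premise that the loss is a source of adaptivity different from squared gradients, and that lowering the learning rate with the loss leads to better test error. Their experiments support this premise, but their convergence bounds have the same order as those for Adam-type methods. A sharper analysis of one algorithm would not settle the matter, because a better gradient-only method might catch up. Indeed, gradients determine a function up to a constant, and the usual minimax rate for Lipschitz convex problems is attained without any loss values.

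We compare the two classes as a whole, in the interpolation regime, where one point has zero loss on all samples. Our main criterion is the test error
\[
\err(x):=\PP_{S\sim P}\big(f(x;S)>\eps\big).
\]

\paragraph{Contributions}
Table \ref{rates} summarizes the rates. Its first column and the $N^{-1/2}$ upper bounds follow from classical arguments. The new results are the following.
\begin{itemize}
\item We prove that gradient-only methods need polynomially more samples than loss based methods, already for noiseless linear regression. We also determine their optimal exponent for this problem, which is $3/4$.
\item For online convex losses and for i.i.d.\ star-convex losses, we prove that the gap is exactly quadratic. Plain SGD is minimax optimal among gradient-only methods, while one bit of each loss suffices to square its error.
\item Under a growth condition, we obtain polynomial separations for the objective \eqref{problem} itself.
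\end{itemize}

\begin{table}[ht]
\centering
\caption{Dimension-free minimax error, with $N=\eps^2T$. In the online setting the error is the fraction of rounds with loss above $\eps$.}\label{rates}
\begin{tabular}{lll}
\toprule
Losses & Loss based & Gradient-only\\
\midrule
Online convex & $\Theta(N^{-1})$ & $\Theta(N^{-1/2})$\\
I.i.d.\ linear regression & $\Theta(N^{-1})$ & $\tilde\Theta(N^{-3/4})$\\
I.i.d.\ convex & $\Theta(N^{-1})$ & $\Omega(N^{-3/4})$ and $O(N^{-1/2})$\\
I.i.d.\ star-convex, $T\le e^{c/\eps^2}$ & $\Theta(N^{-1})$ & $\Theta(N^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work}
Loss based steps go back to Polyak \cite{polyak}. Stochastic versions and relatives include \cite{asi,sps,gower}, AEGD \cite{aegd} and DecGD \cite{decgd}. Closest to our work, Asi and Duchi \cite{asi} prove linear convergence under interpolation and an expected growth condition. Chadha, Cheng and Duchi \cite{chadha} show that the dependence on the growth constant is optimal among all methods. Gradient-only methods can also converge linearly on sharp problems, by geometric step decay \cite{davis}. These results do not determine whether the optimal complexity can be attained without loss values.

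Separations between oracles are known in other settings. Exact objective values help to find stationary points in one dimension \cite{chewi}, and are necessary for deterministic nonsmooth non-convex optimization \cite{jordan}. Divilkovskiy \cite{div} uses values to beat every deterministic step size schedule on smooth convex functions, and obtains the same exponent with a randomized gradient-only schedule. Learning from signs of residuals or from cutting planes is studied in \cite{lobel,gollapudi}, with guarantees that depend on the dimension. We know of no earlier polynomial separation, in dimension-free stochastic convex optimization, between methods that read sampled losses and all gradient-only methods.

Our proofs borrow several devices. Biased coins are standard in oracle lower bounds \cite{agarwal}. Our upper bound for regression combines minimax duality with an information argument, as in \cite{russo,bubeck}. It also perturbs the unknown parameter by a Gaussian, as in PAC-Bayesian margin bounds \cite{langford}.

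\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection onto $\X$, $e_i$ for a coordinate vector, $\one$ for the all-ones vector and $r_+=\max\{r,0\}$. Coordinate $i$ of $z_t$ is $z_{t,i}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\eps\le1/10$ and $N=\eps^2T\ge1$. Methods may depend on $\X$, $T$ and $\eps$.

\section{Loss Based Learning Rates}

Write $f_t$ for the loss at step $t$, so that $f_t=f(\cdot;s_t)$ in the stochastic setting. At a point where a loss is not differentiable, $\nabla$ denotes a specified Clarke subgradient.

\begin{assumption}\label{a1}
(1) $\X$ is compact and convex, with diameter at most $1$. (2) Every loss is nonnegative and $1$-Lipschitz. (3) There is $x^*\in\X$ such that every loss $\ell$ satisfies
\begin{equation}\label{star}
\ell(x)\le\ip{\nabla\ell(x)}{x-x^*}\qquad\text{for all }x\in\X.
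\end{equation}
\end{assumption}

Condition \eqref{star} says that the losses vanish at $x^*$ and are star-convex about it. It holds for all convex losses that vanish at $x^*$. A general Lipschitz constant $G$ and diameter $D$ are handled by replacing $\eps$ with $\eps/(GD)$.

\paragraph{Intuition}
SGD brings the mean loss down to $T^{-1/2}$. This mean could come from small losses on all samples, or from losses of size $\eps$ on a fraction $N^{-1/2}$ of them. Our hard instances contain both kinds of sample and give them gradients that look alike. A loss based method recognizes the second kind immediately. A gradient-only method has to search for it.

\paragraph{Gradient Decomposition}
DecGD starts from the identity $\nabla f=2g\nabla g$, where $g$ is the square root of the shifted loss. Applied to $f^2$, the same identity gives $\nabla(f^2/2)=f\nabla f$. Multiplying a gradient by its own loss therefore yields SGD on the squared loss. This keeps the minimizer $x^*$ and emphasizes the samples that cause test errors.

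\paragraph{Update Rules}
We use $x_{t+1}=\Pi(x_t-\eta_t\nabla f_t(x_t))$ and count the mistakes
$\mis:=\#\{t\le T:f_t(x_t)>\eps\}$.
In the stochastic setting, a uniformly chosen iterate $\hat x\in\{x_1,\dots,x_T\}$ satisfies $\E\,\err(\hat x)=\E\,\mis/T$. The next lemma collects the classical benchmarks, with arguments from \cite{polyak,novikoff,ehkv}.

\begin{lemma}\label{l1}
Under Assumption \ref{a1} the following hold.
\begin{enumerate}
\item[(a)] If $\eta_t=f_t(x_t)$, or if $\eta_t=\eps\,1[f_t(x_t)>\eps]$, then $\mis/T\le1/N$.
\item[(b)] If $\eta_t=1/\sqrt T$, then $\sum_tf_t(x_t)\le\sqrt T$ and $\mis/T\le1/\sqrt N$.
\item[(c)] For some $\X$, every loss based method has $\E\,\err(\hat x)\ge c/N$ on some instance with losses $|\ip{a}{x-x^*}|$.
\end{enumerate}
\end{lemma}

\paragraph{Relevance and Difference}
The rules in (a) follow the principle behind DecGD, but use the loss of the current sample directly. DecGD updates its loss based vector by accumulating first order approximations along the trajectory, and we do not claim that it attains the rate in (a). Our lower bounds show that no estimate built only from observed gradients can replace the sampled loss.

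\section{Convergence Analysis}

All proofs are in the appendices.

\subsection{Online Convex Optimization}

Here an adversary chooses a convex $f_t$ after seeing $x_t$. The whole sequence must satisfy Assumption \ref{a1}.

\begin{theorem}\label{t1}
On a Euclidean ball of dimension $O(T)$, there is an adversary against which every gradient-only method has
\[
\E\,\mis/T\ge cN^{-1/2}.
\]
\end{theorem}

\begin{remark}
One bit of loss information per round limits the number of mistakes to $\eps^{-2}$, for every horizon. With gradients alone, the minimax number is $\Theta(\sqrt T/\eps)$.
\end{remark}

\subsection{Stochastic Convex Optimization}

From now on the distribution is fixed before the method runs. A \emph{regression instance} consists of a point $x^*\in\X$ and a distribution of vectors $a$ with $\|a\|\le1$, both unknown. Its losses and gradients are
\[
f(x;a)=|\ip a{x-x^*}|,\qquad \nabla f(x;a)=\mathrm{sign}(\ip a{x-x^*})\,a,
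\]
with $\mathrm{sign}(0)=0$.

\begin{theorem}\label{t2}
(a) There is a set $\X$ of dimension $O(T^2)$, satisfying Assumption \ref{a1}(1), on which every gradient-only method has
\[
\E\,\err(\hat x)\ge cN^{-3/4}
\]
for some regression instance.

(b) For every $\X$ satisfying Assumption \ref{a1}(1), in any dimension, there is a gradient-only method such that on every regression instance
\[
\E\,\err(\hat x)\le C(\log T)^{5/2}N^{-3/4}.
\]
\end{theorem}

\begin{remark}\label{outside}
Test error $p$ thus costs $\Theta(\eps^{-2}p^{-1})$ samples with loss values and $\tilde\Theta(\eps^{-2}p^{-4/3})$ without them. The method in (b) comes from minimax duality and is not claimed to be efficient. For general convex losses, the lower bound remains valid when queries outside $\X$ are allowed (Appendix \ref{appc}).
\end{remark}

\subsection{Stochastic Non-convex Optimization}

In regression, a method can detect a large loss by moving in a suspected direction and checking whether the gradient changes sign. A star-convex loss can avoid this test by switching to a direction that the method has not tried.

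\begin{theorem}\label{t3}
There is an absolute constant $c_0>0$ with the following property. If $\eps^2\log T\le c_0$, there is a set $\X$ of dimension $O(T^2)$ on which every gradient-only method has
\[
\E\,\err(\hat x)\ge cN^{-1/2}
\]
for some i.i.d.\ instance satisfying Assumption \ref{a1}.
\end{theorem}

\begin{remark}
This matches Lemma \ref{l1}(b) up to a constant. At each fixed $x\ne x^*$, the losses in the proof are almost surely differentiable, so the result does not rely on an unfavorable choice of subgradients.
\end{remark}

To return to the expected loss, we add a growth condition of the type used in \cite{asi,chadha}.

\begin{assumption}\label{a2}
$\E f(x;S)^2\ge\|x-x^*\|^2/\kappa$ for all $x\in\X$.
\end{assumption}

\begin{corollary}\label{c1}
Consider instances satisfying Assumptions \ref{a1} and \ref{a2}, with $\kappa\ge C$.
\begin{enumerate}
\item[(a)] The rule $\eta_t=f_t(x_t)$ gives $\E F(x_{T+1})\le e^{-T/(2\kappa)}$.
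\item[(b)] For some $\X$, every gradient-only method with $T\le c\kappa^{4/3}$ has $\E\|\hat x-x^*\|\ge1/16$ and $\E F(\hat x)\ge1/(16\kappa)$ on some instance with convex losses.
\item[(c)] For star-convex losses, the conclusion of (b) holds for all $T\le c\kappa^2/\log\kappa$.
\end{enumerate}
\end{corollary}

\begin{remark}
With loss values, expected loss below $1/(16\kappa)$ takes $O(\kappa\log\kappa)$ samples. SGD reaches it in $O(\kappa^2)$ samples by Lemma \ref{l1}(b), so (c) is tight up to its logarithm.
\end{remark}

\section{Conclusion}

Sampled losses provide a polynomial advantage over every form of gradient-only adaptivity. This confirms, in the interpolation regime, the premise that motivated DecGD. Three questions remain.
\begin{itemize}
\item For general i.i.d.\ convex losses, we have only placed the gradient-only exponent between $1/2$ and $3/4$. Its exact value is open.
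\item It would be useful to attain the regression rate $N^{-3/4}$ with an efficient algorithm.
\item Our lower bounds use high dimension, nonsmooth losses and one gradient per sample. They do not cover uniformly smooth losses or repeated queries to the same sample.
\end{itemize}

\section{Broader Impact}

Backpropagation computes the loss along with the gradient, and our results show that discarding it can be costly. They are worst-case statements and do not rank optimizers on any particular network.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{asi} H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 2019.
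\bibitem{bubeck} S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem{chadha} K. Chadha, G. Cheng and J. Duchi. Accelerated, optimal, and parallel: some results on model-based stochastic optimization. arXiv:2101.02696.
\bibitem{chewi} S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. \emph{ALT}, 2023.
\bibitem{davis} D. Davis, D. Drusvyatskiy and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547.
\bibitem{div} M. Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.
\bibitem{adagrad} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inf. Comput.}, 1989.
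\bibitem{gollapudi} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.
\bibitem{gower} R. Gower, O. Sebbouh and N. Loizou. SGD for structured nonconvex functions: learning rates, minibatching and interpolation. arXiv:2006.10311.
\bibitem{jordan} M. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. \emph{COLT}, 2023.
\bibitem{adam} D. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{langford} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. \emph{NIPS}, 2002.
\bibitem{aegd} H. Liu and X. Tian. AEGD: adaptive gradient descent with energy. arXiv:2010.05109.
\bibitem{lobel} I. Lobel, R. Paes Leme and A. Vladu. Multidimensional binary search for contextual decision-making. arXiv:1611.00829.
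\bibitem{sps} N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. \emph{AISTATS}, 2021.
\bibitem{novikoff} A. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{polyak} B. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 1969.
\bibitem{russo} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem{decgd} Z. Shao and T. Lin. A new adaptive gradient method with gradient decomposition. arXiv:2107.08377.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{l1}}

\begin{proof}
Projection is nonexpansive, so \eqref{star} gives
\begin{equation}\label{step}
\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta_tf_t(x_t)+\eta_t^2.
\end{equation}
Under either rule in (a), the squared distance never increases, and each mistake decreases it by at least $\eps^2$. Summing \eqref{step} with $\eta_t=1/\sqrt T$ proves (b).

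For (c), let $k=\lfloor1/(16\eps^2)\rfloor$ and $\X=[-2\eps,2\eps]^k$, and let $x^*$ be a uniform vertex. Take $a=e_i$ with probability $1/(2T)$ for each $i\le k$, and $a=0$ otherwise. Each coordinate is never sampled with probability at least $1/2$. In that case $|\hat x_i-x_i^*|\ge2\eps$ with conditional probability at least $1/2$. Hence $\E\,\err(\hat x)\ge k/(8T)\ge c/N$. Taking $\hat x$ to be a uniformly chosen iterate gives the same bound for $\E\,\mis/T$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

\begin{proof}
Put $\lambda=3\eps$, $\gamma=1/(8\sqrt T)$ and $n=\lceil70\sqrt N\rceil$. Our standing assumptions give $T\ge100$ and $n\le T$. Let $\X$ be the ball of radius $1/2$ about the origin in $\R^n\times\R^T$, with points $x=(z,y)$. Draw $j,i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,n\}$.

At the query $(z_t,y_t)$, let $w_t=z_t/\|z_t\|$, or $w_t=0$ if $z_t=0$. Choose $\sigma_t\in\{\pm1\}$ with $\sigma_ty_{t,t}=|y_{t,t}|$ and return
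\[
g_t=\tfrac12\big(w_{t,i_t}w_t-e_{i_t},\ \sigma_te_t\big).
\]
This run is independent of $j$. Define $x^*=(\lambda e_j,y^*)$, where coordinate $t$ of $y^*$ is $-\sigma_t(\lambda w_{t,i_t}w_{t,j}+\gamma)$. The first block of $g_t$ is orthogonal to $z_t$, so
\[
2\ip{g_t}{x_t-x^*}=\lambda1[i_t=j]+|y_{t,t}|+\gamma>0.
\]
The convex loss $f_t(x)=\ip{g_t}{x-x^*}_+$ is determined at time $t$. It vanishes at $x^*$, has gradient $g_t$ at $x_t$, and causes a mistake whenever $i_t=j$.

To ensure $x^*\in\X$, put $V_t=\lambda^2\sum_{s\le t}w_{s,i_s}^2w_{s,j}^2$. From the first round with $V_t>1/64$ onward, the adversary instead uses zero losses and sets the corresponding coordinates of $y^*$ to zero. Then $\|y^*\|\le1/4$ and $\|x^*\|<1/2$. In the uninterrupted run $\E V_T\le\lambda^2T/n^2$, so an interruption has probability at most $576N/n^2\le1/8$.

Let $X=\#\{t:i_t=j\}$. Since $\E X=T/n\ge1$, we have $\E X^2\le2(\E X)^2$. By Cauchy--Schwarz,
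\[
\E\,\mis\ge\E X-\sqrt{\E X^2/8}\ge\frac T{2n}\ge\frac{T}{142\sqrt N}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t2}(a)}\label{appc}

Both stochastic lower bounds use a block of coordinates that adds a small loss to every sample and cannot be learned in $T$ steps. Put
\[
\beta=\frac1{5\sqrt T},\qquad\delta=\frac1{40\sqrt T},\qquad \Y=\frac1{4\sqrt M}[-1,1]^M,
\]
where $M=\lceil CT^2\rceil$ and $C$ is sufficiently large. The diameter of $\Y$ is $1/2$. Draw $\sigma$ uniformly from $\{\pm1\}^M$ and set $y^*=\sigma/(4\sqrt M)$. Given $\sigma$, let $\xi,\xi_1,\dots,\xi_T$ be independent copies of $\bar\xi/\sqrt M$, where $\bar\xi$ has independent $\pm1$ coordinates with means $\beta\sigma_l$.

\begin{lemma}\label{mask}
(a) Suppose each $y_t\in\Y$ is a fixed function of $\xi_1,\dots,\xi_{t-1}$, of a seed independent of $(\sigma,\xi_1,\dots,\xi_T)$, and of a string in $\{-1,0,1\}^{t-1}$ that may depend on everything. Then, with probability at least $0.99$,
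\[
\nu_t:=\ip{\xi_t}{y^*-y_t}>\delta\qquad\text{for all }t\le T.
\]
(b) For each fixed $\sigma$ and $y\in\Y$, we have $\PP(\ip\xi{y^*-y}\ge-\eps)\ge1/2$.
\end{lemma}

\begin{proof}
(a) Fix $t$, the seed and the string. Let $q_l=\E[\sigma_l\mid\xi_1,\dots,\xi_{t-1}]$. These variables are independent. Moreover, $\E|q_l|$ is the total variation distance between $t-1$ coins of mean $\beta$ and $t-1$ coins of mean $-\beta$. One coin has KL divergence $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$, so Pinsker's inequality gives $\E|q_l|\le1/4$. By Hoeffding's inequality, $M^{-1}\sum_l|q_l|\le3/8$ except with probability $e^{-M/32}$.

With $\bar y=4\sqrt M\,y_t$, we have $4\nu_t=M^{-1}\sum_l\bar\xi_{t,l}(\sigma_l-\bar y_l)$. Given $\xi_1,\dots,\xi_{t-1}$, the summands are independent, lie in $[-2,2]$, and have means $\beta(1-q_l\bar y_l)\ge\beta(1-|q_l|)$. On the preceding event their average mean is at least $5\beta/8$. Hence $4\nu_t>\beta/2=4\delta$ except with further probability $e^{-M\beta^2/512}$. A union bound over at most $T3^T$ times and strings proves (a).

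(b) The inner product has nonnegative mean and variance at most $1/(4M)\le\eps^2/4$. Apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
Set
\[
\lambda=5\eps,\qquad k=\lfloor1/(4\lambda^2)\rfloor\ge1/(8\lambda^2),\qquad n=\lceil1000N^{3/4}\rceil.
\]
Let $\Z$ be the product of $k$ copies of $\{z\in\R^n:z\ge0,\ \sum_jz_j\le\lambda\}$. Its coordinates are indexed by pairs $(r,j)$, and we call $r$ the group. The set $\X=\Z\times\Y$ has squared diameter at most $2k\lambda^2+1/4<1$.

Draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,n\}$. Let $z^*=\lambda\sum_re_{(r,j_r)}$ and $x^*=(z^*,y^*)$. A sample is $a=\frac12(e_i,\xi)$, with $i$ uniform on the $kn$ coordinates. The gradient at step $t$ is
\begin{equation}\label{sign}
-\,\mathrm{sign}\big(z^*_{i_t}-z_{t,i_t}+\nu_t\big)\,a_t.
\end{equation}

Fix a group $r$. Compare the true run with a \emph{null run} that uses the same randomness, but in which group $r$ of $z^*$ is zero. The null run is independent of $j_r$. Lemma \ref{mask}(a) applies to it, with the signs in \eqref{sign} as the string. Suppose that in the null run
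\begin{enumerate}
\item[(i)] $\nu_t>\delta$ for all $t$, and
\item[(ii)] no step has both $i_t=(r,j_r)$ and $z_{t,i_t}>\delta$.
\end{enumerate}
Then the two runs coincide, by induction. Indeed, their answers can differ only when $i_t=(r,j_r)$, and at such a step the sign in \eqref{sign} is positive in both.

At most $\lambda/\delta$ coordinates of a group exceed $\delta$. Since $i_t$, $j_r$ and the null query $z_t$ are independent, (ii) fails with probability at most
\[
T\cdot\frac1{kn}\cdot\frac{\lambda}{\delta n}\le\frac{320\lambda^3T^{3/2}}{n^2}=\frac{40000N^{3/2}}{n^2}\le0.04.
\]
Likewise, the null output has $\hat z_{(r,j_r)}>\eps$ with probability at most $5/n\le0.005$. The true output therefore satisfies
\begin{equation}\label{missed}
\PP\big(\hat z_{(r,j_r)}\le\eps\big)\ge0.9.
\end{equation}
On this event, Lemma \ref{mask}(b) shows that a test sample with index $(r,j_r)$ has loss at least $(5\eps-\eps-\eps)/2>\eps$ with probability at least $1/2$. Summing over $r$ gives $\E\,\err(\hat x)\ge0.45/n$. Some fixed choice of $(\sigma,j_1,\dots,j_k)$ attains at least this average.
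\end{proof}

\paragraph{Queries outside $\X$}
For the claim in Remark \ref{outside}, use the convex $1$-Lipschitz losses
\[
f(x;a)=\tfrac12\big(\ip a{x^*-x}+\mathrm{dist}(x,\X)\big)_+.
\]
They vanish at $x^*$ and satisfy $2f(x;a)\ge\ip a{x^*-\Pi x}$. Taking $\nabla\mathrm{dist}=0$ on $\X$, the gradient is $\frac12(\nabla\mathrm{dist}(x,\X)-a)$ if the loss is positive, and we return zero otherwise. It is thus determined by $a$, $x$ and one bit. The preceding proof, applied to the projected queries and output, gives the same bound at threshold $\eps/2$.

\section{Proof of Theorem \ref{t2}(b)}

Put $\zeta=1/(100\sqrt T)$ and $\Lambda=\log(2T)$. Fix finite $\zeta$-nets contained in $\X$ and in the unit ball. Consider the deterministic methods that query and return net points, and that use each gradient $g_t$ only through its nearest net point $\bar g_t$. There are finitely many such methods. By the minimax theorem for bounded games in which one player has finitely many strategies, it suffices to prove the following: for each finitely supported prior on regression instances, some randomized method of this form satisfies the bound on average over the prior. Fix such a prior.

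\paragraph{The method}
Let $\F_t$ be generated by the method's random choices and rounded observations through step $t$. Let $\pi_t$ be the law of $x^*$ given $\F_{t-1}$. Put $m_t=\E[x^*\mid\F_t]$, and let $\mu_t$ be the net point nearest to $m_{t-1}$.

With probability $1/2$, step $t$ is \emph{plain} and queries $x_t=\mu_t$. Otherwise, draw $k$ and $1/\vartheta$ independently and uniformly from $\{1,2,4,\dots,2^J\}$, where $J=\lceil\log_2(1/\zeta)\rceil$. Then draw $x^{(1)},\dots,x^{(k)}$ independently from $\pi_t$, and query the net point nearest to
\[
(1-\vartheta)\mu_t+\frac\vartheta k\sum_{l=1}^kx^{(l)}\in\X.
\]
The output is $\mu_t$ for a uniformly chosen $t\le T$.

For the analysis, let $x'_t$ be another draw from $\pi_t$, independent of everything else given $\F_{t-1}$. The next lemma says that observed halfspaces can rarely distinguish $x_t'$ from $x^*$ by a large margin.

\begin{lemma}\label{dec}
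Let $\ell_t$ be $\F_t$-measurable affine functions with slopes of norm at most $1$. For $0<\gamma\le1$,
\[
\sum_t\PP(\ell_t(x_t')>\gamma)\le2\sum_t\PP(\ell_t(x^*)>0)+C\Lambda/\gamma^2.
\]
The same inequality holds with $x'_t$ and $x^*$ exchanged.
\end{lemma}

\begin{proof}
Let $W$ be an independent centered Gaussian vector with covariance $\varsigma^2I$, where $\varsigma^2=\gamma^2/(8\Lambda)$. The KL divergence from the law of $(\F_t,x^*+W)$ to that of $(\F_t,x'_t+W)$ is the conditional mutual information $I_t=I(x^*+W;\F_t\mid\F_{t-1})$. By the chain rule and data processing,
\[
\sum_tI_t\le I(x^*+W;x^*)\le\frac1{2\varsigma^2}.
\]
The last step compares with a Gaussian centered at any fixed point of $\X$.

Let $p_t=\PP(\ell_t(x^*+W)>\gamma/2)$ and $p'_t=\PP(\ell_t(x'_t+W)>\gamma/2)$. Squared Hellinger distance is at most KL divergence, so $(\sqrt{p_t}-\sqrt{p_t'})^2\le I_t$. Hence $p'_t\le2p_t+2I_t$ and $p_t\le2p_t'+2I_t$. Adding $W$ moves $\ell_t$ by more than $\gamma/2$ in a given direction with probability at most $e^{-\Lambda}=1/(2T)$. Therefore
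\[
\PP(\ell_t(x_t')>\gamma)\le2\PP(\ell_t(x^*)>0)+\frac3{2T}+2I_t,
\]
and symmetrically. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(b)]
Let $\G_t$ be generated by $\F_{t-1}$, the instance and the sample $a_t$. Given $\F_{t-1}$, both $x'_t$ and the random choices of step $t$ are independent of $\G_t$. Put $u_t=\nabla f(\mu_t;a_t)$, whether or not $\mu_t$ is queried, and define
\begin{gather*}
R_t=\ip{u_t}{\mu_t-x^*}=f(\mu_t;a_t),\qquad R_t'=\ip{u_t}{\mu_t-x'_t},\\
\Delta_t=\E\big[|R'_t|\,\big|\,\G_t\big],\qquad w_t=\PP(R'_t>\eps/2\mid\G_t),\qquad K_t=R_t+\Delta_t+\zeta.
\end{gather*}
The expected test error is $T^{-1}\sum_t\PP(R_t>\eps)$.

\emph{Step 1: gradients rarely cut off posterior samples by a large margin.}
The function $\ell_t(x)=\ip{\bar g_t}{x-x_t}-\zeta$ is nonpositive at $x^*$. Lemma \ref{dec} gives
\[
\sum_t\E\,\ell_t(x'_t)_+^2\le\int_0^12\gamma\min\{T,C\Lambda/\gamma^2\}\,d\gamma\le C\Lambda^2.
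\]
Since $\ip{g_t}{x'_t-x_t}\le\ell_t(x'_t)+2\zeta$, we obtain
\begin{equation}\label{cuts}
\sum_t\E\ip{g_t}{x'_t-x_t}_+^2\le C\Lambda^2.
\end{equation}

\emph{Step 2: mean residuals are small.}
On a plain step, $R_t\le\ip{\bar g_t}{m_{t-1}-x^*}+2\zeta$. Conditioning on $\F_t$ gives $\frac12\E R_t\le\E\|m_t-m_{t-1}\|+2\zeta$. The martingale $(m_t)$ satisfies $\sum_t\E\|m_t-m_{t-1}\|^2\le1$, so $\sum_t\E R_t\le C\sqrt T$.

Also, $\E[R'_t\mid\G_t]\le\zeta$, whence $\Delta_t\le\zeta+2\E[(-R'_t)_+\mid\G_t]$. On a plain step, $-R_t'=\ip{g_t}{x'_t-x_t}$. By \eqref{cuts}, Jensen's inequality and Cauchy--Schwarz,
\begin{equation}\label{means}
\sum_t\E\Delta_t^2\le C\Lambda^2,\qquad\sum_t\E K_t\le C\Lambda\sqrt T.
\end{equation}

\emph{Step 3: reduction to $w_t$.}
Now take $\ell_t(x)=\ip{\bar g_t}{\mu_t-x}-\eps/2-\zeta$ on plain steps, and $\ell_t=-1$ otherwise. On a plain step, $R_t>\eps$ implies $\ell_t(x^*)>\eps/4$, while $\ell_t(x_t')>0$ implies $R_t'>\eps/2$. The exchanged form of Lemma \ref{dec} yields
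\begin{equation}\label{reduce}
\sum_t\PP(R_t>\eps)\le2\sum_t\E w_t+C\Lambda/\eps^2.
\end{equation}

\emph{Step 4: a large $w_t$ produces deep cuts.}
Condition on $\G_t$ and suppose that $K_t\le\eps/20$. Since $K_t\ge\zeta$, one of the allowed values of $k$ satisfies
\[
\frac\eps{32K_t}<k\le\frac\eps{16K_t}.
\]
For this $k$, the variables $R^{(l)}=\ip{u_t}{\mu_t-x^{(l)}}$ are independent copies of $R'_t$. Consider the $k$ disjoint events
\[
R^{(l)}>\eps/2,\qquad\sum_{l'\ne l}|R^{(l')}|\le\eps/4.
\]
By Markov's inequality, each has probability at least $w_t(1-4k\Delta_t/\eps)\ge3w_t/4$. On their union, the average $\bar R$ of the $R^{(l)}$ lies in $(4K_t,1]$. Some allowed $\vartheta$ then satisfies $\vartheta\bar R\in(2K_t,4K_t]$. For this choice, the rounded query satisfies
\[
R_t<\theta:=\ip{u_t}{\mu_t-x_t}\le5K_t\le\eps/4.
\]
Including the choices of the step type, $k$ and $\vartheta$, this event has probability at least $c\eps w_t/(K_t\Lambda^2)$.

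When it occurs, $u_t=\pm a_t$ and $\ip{u_t}{x_t-x^*}=R_t-\theta<0$, so $g_t=-u_t$. Consequently $\ip{g_t}{x'_t-x_t}=R'_t-\theta$. This exceeds $\eps/4$ on the independent event $R'_t>\eps/2$, which has probability $w_t$. We conclude that
\[
\E\big[\ip{g_t}{x'_t-x_t}_+^2\,\big|\,\G_t\big]\ge\frac{c\eps^3w_t^2}{\Lambda^2K_t}\qquad\text{if }K_t\le\eps/20.
\]
If $K_t>\eps/20$, then $w_t\le2\Delta_t/\eps$ gives $w_t^2/K_t\le80\Delta_t^2/\eps^3$. Combining both cases with \eqref{cuts} and \eqref{means}, we get $\sum_t\E[w_t^2/K_t]\le C\Lambda^4/\eps^3$. Thus
\[
\sum_t\E w_t\le\Big(\sum_t\E\frac{w_t^2}{K_t}\Big)^{1/2}\Big(\sum_t\E K_t\Big)^{1/2}\le C\Lambda^{5/2}\eps^{-3/2}T^{1/4}.
\]
Substitute into \eqref{reduce}, divide by $T$, and use $N\ge1$.
\end{proof}

\section{Proof of Theorem \ref{t3}}

A function $h:\R^n\to\R$ is called \emph{topical} if it is nondecreasing in each coordinate and $h(v+t\one)=h(v)+t$. Such functions are $1$-Lipschitz in the maximum norm. Averages and order statistics of topical functions are topical.

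We approximate such a function by a random stepped surface, whose gradient is a single coordinate vector with a prescribed law. Fix $\rho>0$ and write $Q(v)=v+[-2\rho,2\rho]^n$.

\begin{lemma}\label{stair}
Let $h$ be topical and let $u$ be uniform on $[0,\rho)^n$. There is a topical function $\tilde h$, depending on $u$, with the following properties.
\begin{enumerate}
\item[(a)] $h-\rho\le\tilde h\le h$.
\item[(b)] Outside a locally finite union of hyperplanes, $\tilde h$ is locally affine and $\nabla\tilde h(v)=e_i$ for some coordinate $i$ on which $h|_{Q(v)}$ depends. Each fixed $v$ almost surely avoids these hyperplanes, and $\tilde h(v)$ has an atomless law.
\item[(c)] If $h$ is affine on $Q(v)$ with gradient $w$, then $\PP(\nabla\tilde h(v)=e_i)=w_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[v]$ be obtained by rounding each $v_i$ down to $u_i+\rho\mathbb Z$. Define
\[
\tilde h(v)=\max\{t:h([v-t\one])\ge0\}.
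\]
The map $t\mapsto h([v-t\one])$ is a nonincreasing, left-continuous step function that lies between $h(v)-t-\rho$ and $h(v)-t$. So the maximum exists and (a) holds. The definition also shows that $\tilde h$ is topical, hence continuous.

The maximum occurs at a jump, so $\tilde h(v)\in v_i-u_i+\rho\mathbb Z$ for some $i$. In particular, its law is atomless. Off the hyperplanes $v_i-u_i\equiv v_j-u_j\pmod\rho$, $i\ne j$, this index is unique, and continuity makes $\tilde h$ locally affine with gradient $e_i$. Moreover,
\begin{equation}\label{local}
h([v'-t\one])=h\big([v'-t\one]+t\one\big)-t,
\end{equation}
and the argument on the right lies in $Q(v)$ whenever $\|v'-v\|_\infty\le\rho$. If $h|_{Q(v)}$ does not depend on coordinate $i$, then neither does $\tilde h$ near $v$. This proves (b).

For (c), let $\|v'-v\|_\infty\le\rho$ and substitute $t=h(v')-\rho r$ in \eqref{local}. With $\{\cdot\}$ denoting the fractional part, the defining condition becomes
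\[
r\ge\sum_iw_i\{U_i+r\},\qquad U_i=\big\{(v_i'-u_i-h(v'))/\rho\big\}.
\]
The $U_i$ are independent and uniform for every $v'$. Hence $\E\tilde h-h$ is constant near $v$. Dominated convergence gives $\E\nabla\tilde h(v)=w$, and (c) follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Step 1: the instance.}
Take $\Y,\sigma,y^*,\xi,\delta$ from Appendix \ref{appc} and set
\[
\lambda=5\eps,\quad\tau=\frac\delta6,\quad k=\Big\lfloor\frac1{8\lambda^2}\Big\rfloor,\quad m=\Big\lceil\frac{2k\lambda}\tau\Big\rceil,\quad n=8m,\quad p=\frac k{7m},\quad\rho=\frac\tau{400n^2T}.
\]
If $c_0$ is small enough, then $2^k\ge4(T+1)$ and $k\ge1/(16\lambda^2)$. We also have $\tau\le\eps/240$ and
\begin{equation}\label{p}
p\ge\frac\tau{28\lambda}=\frac1{33600\sqrt N}.
\end{equation}
Let $\Z=\{z\in[0,\lambda]^n:\sum_iz_i\le2k\lambda\}$ and $\X=\Z\times\Y$. The squared diameter is at most $4k\lambda^2+1/4<1$. For every $z\in\Z$, the $7m$ smallest coordinates are at most $\tau$.

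Draw a uniform subset $B\subset\{1,\dots,n\}$ of size $2k$. Put $z^*=\lambda\sum_{i\in B}e_i$ and $x^*=(z^*,y^*)$. Writing $\min_Bv=\min_{i\in B}v_i$, define two topical functions.
\begin{itemize}
\item $h_1(v)$ is the mean of the $k$ smallest among the numbers $\min\{v_i,\min_Bv+2\tau\}$, $i\in B$.
\item To compute $h_0(v)$, delete the $k$ smallest coordinates indexed by $B$, and take the mean of the $7m-k$ smallest among all remaining coordinates.
\end{itemize}
A sample is $s=(b,\omega,u,\xi)$, with independent components. Here $b$ is Bernoulli with mean $p$, the vector $\omega$ is uniform on $[0,\tau/8]^n$, and $u$ determines $\tilde h_0,\tilde h_1$ through Lemma \ref{stair}. The loss is
\begin{align*}
\phi(x;s)&=b\lambda-\tilde h_b(z+\omega)-3\tau+\ip\xi{y^*-y},\\
f(x;s)&=\max\big\{\phi(x;s)/2,\ b\eps\|x-x^*\|\big\}.
\end{align*}
It is nonnegative and $1$-Lipschitz. By Lemma \ref{stair}(b), it is almost surely differentiable at each fixed $x\ne x^*$.

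\emph{Step 2: star-convexity.}
Let $z\in\Z$. Every $v\in Q(z+\omega)$ satisfies $\|v-z\|_\infty\le\tau/4$, so its $7m$ smallest coordinates lie in $[-\tau/4,5\tau/4]$. All values averaged by $h_0$ lie in this interval. Thus, on this cube, $h_0$ does not depend on coordinates with $z_i>2\tau$. Because of its truncation, $h_1$ does not depend on coordinates with $z_i>\min_Bz+5\tau/2$, nor on those outside $B$. Furthermore,
\[
\tilde h_0(z+\omega)\ge-\rho,\qquad\tilde h_1(z+\omega)\ge\min\nolimits_Bz-\rho.
\]
These two bounds give $\phi(x^*;s)<0$, so $f(x^*;s)=0$. By Lemma \ref{stair}(b), at almost every $x\in\X$ we have $\nabla\phi=(-e_i,-\xi)$ for an index $i$ with
\[
z_i^*\ge b\lambda,\qquad z_i\le\tilde h_b(z+\omega)+3\tau.
\]
Consequently
\[
\ip{\nabla\phi}{x-x^*}=z_i^*-z_i+\ip\xi{y^*-y}\ge\phi.
\]
The second term in the definition of $f$ satisfies \eqref{star} with equality, so $f$ satisfies \eqref{star} almost everywhere on $\X$. Hence $\theta\mapsto f(x^*+\theta(x-x^*);s)/\theta$ is nondecreasing on $(0,1]$ for almost every $x\in\X$, and by continuity for every $x\in\X$. This gives \eqref{star} at all points of differentiability. At the other points, return a limit of gradients from the interior of $\X$. Assumption \ref{a1} follows.

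\emph{Step 3: the gradients conceal $B$.}
Let $L_t$ index the $7m$ smallest coordinates of $z_t+\omega_t$. Call step $t$ \emph{regular} if
\begin{enumerate}
\item[(i)] $|B\cap L_t|\ge k$;
\item[(ii)] the coordinates of $z_t+\omega_t$ differ pairwise by more than $4\rho$;
\item[(iii)] $\ip{\xi_t}{y^*-y_t}>6\tau$.
\end{enumerate}
These conditions do not involve $b_t$ or $u_t$.

On a regular step, the order of the coordinates is constant on $Q(z_t+\omega_t)$. Let $B_t$ index the $k$ smallest coordinates in $B$. Then $B_t\subset L_t$, and the coordinates in $B_t$ have spread at most $3\tau/2$, so they are not truncated. Therefore, on this cube, $h_1$ is the mean over $B_t$ and $h_0$ is the mean over $L_t\setminus B_t$. Both are at most $5\tau/4$, and (iii) gives $\phi>b_t\lambda$. The first term of $f$ is thus strictly the larger, and the gradient is $-\frac12(e_i,\xi_t)$.

By Lemma \ref{stair}(c), the index $i$ is uniform on $B_t$ when $b_t=1$, and uniform on $L_t\setminus B_t$ when $b_t=0$. Since $p=|B_t|/|L_t|$, \emph{the index is exactly uniform on $L_t$}. This holds conditionally on the past and on $B,\sigma,\omega_t,\xi_t$.

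Define an \emph{ideal run} in which every answer is $-\frac12(e_i,\xi_t)$ with $i$ uniform on $L_t$. We can couple it with the true run so that they agree until the first irregular step. The ideal run is independent of $B$, and Lemma \ref{mask}(a) applies to it.

In the ideal run, (i) fails at a given step with probability at most
\[
\binom{2k}k(m/n)^k\le2^{-k}.
\]
The same bound applies to the $7m$ smallest coordinates of the output $\hat z$, with ties broken by index. Condition (ii) fails at some step with probability at most $T\binom n2\cdot64\rho/\tau\le0.08$, and (iii) with probability at most $0.01$. The total failure probability is at most $(T+1)2^{-k}+0.09<1/2$.

\emph{Step 4: the output.}
For some fixed $(B,\sigma)$, the true output therefore has, with probability at least $1/2$, at least $k$ indices $i\in B$ with $\hat z_i\le\tau$. On this event,
\begin{equation}\label{far}
\|\hat x-x^*\|\ge\sqrt k(\lambda-\tau)\ge1/8,
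\end{equation}
and $\tilde h_1(\hat z+\omega)\le4\tau$ for every $\omega$ and $u$. By Lemma \ref{mask}(b), a test sample with $b=1$ then has $\phi\ge5\eps-7\tau-\eps>2\eps$ with probability at least $1/2$. Hence $\E\,\err(\hat x)\ge p/4$, and \eqref{p} completes the proof.
\end{proof}

\section{Proof of Corollary \ref{c1}}

\begin{proof}
Since $0\le f(x;s)\le\|x-x^*\|$, Assumption \ref{a2} gives
\[
\|x-x^*\|/\kappa\le F(x)\le\|x-x^*\|.
\]
It therefore suffices to prove the corresponding statements about distances. In (b) and (c), a method with a smaller budget can be padded with unused queries.

(a) Taking expectations in \eqref{step} gives $\E\|x_{t+1}-x^*\|^2\le(1-1/\kappa)\E\|x_t-x^*\|^2$. Iterate and apply Jensen's inequality.

(b) Use the regression instance of Appendix \ref{appc} with $\eps=1/10$, so that $k=1$ and $\lambda=1/2$. For samples with index $(1,j_1)$, replace the loss by the convex function
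\[
\max\big\{|\ip a{x-x^*}|,\ \|x-x^*\|/10\big\}.
\]
Then $\E f(x;S)^2\ge\|x-x^*\|^2/(100n)$. For $T=\lfloor c\kappa^{4/3}\rfloor$ and small $c$, we have $100n\le\kappa$, so Assumption \ref{a2} holds. Keep the null run unchanged. Under conditions (i) and (ii) of that proof, the first term of the maximum exceeds $1/4$ whenever a modified sample is drawn. The two runs therefore still coincide. By \eqref{missed}, $\E\|\hat x-x^*\|\ge0.9\cdot0.4>1/16$.

(c) Use the instance of Theorem \ref{t3} with
\[
\eps^2=\frac{c_0}{2\log\kappa},\qquad T=\big\lfloor(\eps\kappa/33600)^2\big\rfloor.
\]
For large $\kappa$, these satisfy $\eps\le1/10$, $N\ge1$, $\eps^2\log T\le c_0$ and $T\ge c\kappa^2/\log\kappa$. By construction and \eqref{p},
\[
\E f(x;S)^2\ge p\eps^2\|x-x^*\|^2\ge\|x-x^*\|^2/\kappa.
\]
Since \eqref{far} holds with probability at least $1/2$, we have $\E\|\hat x-x^*\|\ge1/16$.
\end{proof}

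\end{document}
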